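# Uncertainty Sampling with Budget Augmentation: $n\log^* n$ Queries Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty sampling, which always queries the point of largest posterior variance, is a standard way to collect data in Gaussian process regression, linear bandits and preference learning. Its natural benchmark is the set of $n$ queries that minimizes the largest posterior variance. With the same budget it can be exponentially worse than this benchmark, and it was not known whether a constant multiple of the budget brings it within a constant factor. We settle this question. At every noise level, the worst-case ratio after $2n-1,\ 3n-1,\ 4n-1,\dots$ queries is $\Theta(n),\ \Theta(\log n),\ \Theta(\log\log n),\dots$, with absolute constants. Hence $n\log^* n\pm O(n)$ queries are necessary and sufficient for a constant ratio. The upper bound holds for every kernel and every offline dataset. We then consider weighted designs in $\mathbb R^d$. We prove that the Frank–Wolfe method finds a $(1+\varepsilon)$-approximate G-optimal design in $d\log^* d+O(d/\varepsilon)$ iterations from any nonsingular start. This improves the classical $O(d\log\log d+d/\varepsilon)$ bound, and the term $d\log^* d$ is tight, including its leading constant.

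## 1 Introduction

Many learning systems choose their own data. A reward model can request comparisons that its logs do not cover [8], a Bayesian optimizer can choose its next experiment [22, 24], and a kernel method can choose its landmarks [11, 21]. In each case, the uniform error is controlled by the largest posterior variance that remains.

The simplest way to reduce this quantity is to query the point that attains it. This rule, *uncertainty sampling*, goes back to Wynn [26] and MacKay [19]. It needs no horizon, never discards a query, and can start from any offline data.

Its cost relative to the best design is not well understood. Statistical analyses bound the variance by an information gain, which can exceed the optimum by an unbounded factor. In the noiseless case, direct comparisons with the best $n$-dimensional approximation lose a factor of order $4^n$, and this is unavoidable with $n$ queries [3, 4]. Combining known inequalities gives a constant factor after $O(n\log n)$ queries [3, 9]. For the weighted version of the rule in $\mathbb R^d$, the work started by Khachiyan gives $O(d\log\log d)$ steps [12, 15, 23]. To our knowledge, no superlinear lower bound was known in either setting.

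There are two difficulties. (1) *Measuring progress.* The usual arguments show that $O(n)$ steps halve a logarithmic error. This cannot give fewer than $n\log\log n$ steps when the initial error is polynomial in $n$. (2) *Misleading the rule repeatedly.* A lower bound must make the rule exhaust many poor designs in turn, although a good design is available at every step. These lead to two questions:

*(1) How many queries does uncertainty sampling need to compete with the best design of size $n$? (2) Is the $d\log\log d$ term in the complexity of greedy optimal design necessary?*

**Table 1. Previous and new guarantees.**

| Query model | Condition | Queries $N$ | Guarantee |
|---|---|---|---|
| Previous [3] | $\sigma=0$ | $n$ | $g_N=O(4^n w_n)$ |
| Previous [3, 9] | $\sigma=0$ | $O(n\log n)$ | $g_N=O(w_n)$ |
| Previous [22, 24] | $\rho=O(1)$ | any | $g_N=O(\sigma^2\gamma_N/N)$ |
| **Main Result 1** (Theorems 2, 3) | none | $(r+2)n-1$ | worst-case $g_N/\mathrm{OPT}_n=\Theta(\ell_r(n))$ |
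| **Additional Result 1** (Theorem 1) | none | $n\log^*n+O(n/\varepsilon)$ | $g_N\le w_n+\varepsilon(w_n+\sigma^2)$ |
| **Additional Result 2** (Corollary 1) | $\rho=O(1)$ | any | $g_N=O(\mathrm{OPT}_N)$ |

| Weighted model | Start | Iterations |
|---|---|---|
| Previous [12] | uniform on $m$ points | $O(d(\log d+\log\log m+1/\varepsilon))$ |
| Previous [15, 23] | Kumar–Yıldırım | $O(d\log\log d+d/\varepsilon)$ |
| **Main Result 2** (Theorem 4) | any | $d\log^*d+O(d/\varepsilon)$, first term tight |

Here $g_N$ is the largest variance after $N$ greedy queries, and $\mathrm{OPT}_n$ is its optimal value with $n$ queries. Further, $w_n$ is the squared Kolmogorov width, $\sigma^2$ is the noise variance, $\rho=1+g_0/\sigma^2$, $\gamma_N$ is the maximum information gain, and $\ell_r$ is the $r$-fold iterated logarithm.

Table 1 lists the results. We make three **contributions**.

**(i) Upper Bounds for the Query Model.** We show that each block of $n$ queries replaces the approximation ratio by its logarithm, up to a constant factor. Doubling the budget already reduces the ratio from exponential to $O(n)$. No assumption on coverage, conditioning or spectral decay is needed.

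**(ii) Matching Lower Bounds.** We construct instances on which every one of these bounds is attained up to an absolute constant. In particular, no constant multiple of the budget gives a constant ratio.

**(iii) Results for the Weighted Model.** The same two arguments determine the worst-case number of Frank–Wolfe iterations for a 2-approximate design, up to an additive $O(d)$.

Section 2 reviews related work and Section 3 defines the two models. Sections 4 and 5 state the results, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Works

**Uncertainty Sampling and Kernel Bandits.** The standard analysis sums posterior variances through a log-determinant [1, 22]. It underlies guarantees for maximum variance reduction [24] and active preference optimization [8]. Krause et al. [14] minimize the largest variance by a different algorithm, using logarithmic budget augmentation and assuming that variance reduction is submodular. Regularized optimal designs and their effective dimension are studied in [5], and linear bandits with offline data in [6, 25]. We compare the unmodified greedy rule with the optimal design on each instance.

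**Greedy Approximation.** Without noise, the rule is known as pivoted Cholesky [11], P-greedy interpolation [21] and the reduced basis greedy algorithm. Buffa et al. [4] compared it with the Kolmogorov width. Binev et al. [3] proved $g_n\le 4^{n+1}w_n/3$, showed that the exponential factor is necessary, and showed that polynomial decay rates are preserved. The product inequality of DeVore, Petrova and Wojtaszczyk [9] gives $g_{t+2n}\le2\sqrt{g_tw_n}$. Iterating it yields the $O(n\log n)$ entry of Table 1. Li and Siegel [18] give bounds through entropy numbers. Our Lemma 3 refines the determinant argument of [9], while the iterated logarithms come from a separate argument.

**Algorithms for Optimal Design.** Khachiyan [12] bounded the complexity of the Fedorov–Wynn, or Frank–Wolfe, method [10, 26]. Kumar and Yıldırım [15] removed the dependence on the number of points by a special initialization. The resulting $O(d\log\log d)$ bound appears in Todd [23] and is widely used in bandits and reinforcement learning [16]. Madan et al. [20] obtain a doubly logarithmic term for unweighted greedy D-optimal design. The first $n$ noiseless greedy steps are known to approximate the maximum volume within a factor $n!$ [7], which parallels our bound for the first block. Rounding and local search achieve support size $O(d)$ [2, 17, 20], so our lower bounds concern the greedy methods and not the design problem itself.

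## 3 Setting

**Notations.** We write $[m]=\{1,\dots,m\}$, and $\mathrm{GM}$ denotes a geometric mean. The eigenvalues of a positive semidefinite matrix $X$ are $\mu_1(X)\ge\mu_2(X)\ge\cdots$. For $x\ge1$, let
$$\ell_0(x)=x,\qquad \ell_{r+1}(x)=\max\{1,\log_2\ell_r(x)\},\qquad \log^*x=\min\{r:\ell_r(x)=1\}.$$
In statements of results, $C$ and $c$ are positive absolute constants.

### 3.1 Problem Formulation

Let $\phi$ map a query set $\mathcal X$ onto a compact subset of a real Hilbert space $\mathcal H$. Consider a Gaussian process with kernel $\langle\phi(x),\phi(x')\rangle$, observed with independent Gaussian noise of variance $\sigma^2\ge0$. A *design* is a tuple $S=(x_1,\dots,x_m)$, with repetitions allowed. The posterior variance is
$$\operatorname{Var}(x\mid S)=\min_{a\in\mathbb R^m}\Big\{\Big\|\phi(x)-\sum_ia_i\phi(x_i)\Big\|^2+\sigma^2\|a\|^2\Big\}.\tag{1}$$
For $\sigma>0$ it equals
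$$\langle\phi(x),(I+F_S)^{-1}\phi(x)\rangle,\qquad F_S=\sigma^{-2}\sum_i\phi(x_i)\phi(x_i)^*.\tag{2}$$
Offline data are included by taking the kernel to be the posterior kernel given those data.

Write $G(S)=\max_x\operatorname{Var}(x\mid S)$. Our two benchmarks are
$$\mathrm{OPT}_n=\inf_{|S|=n}G(S),\qquad w_n=\inf_{\dim W\le n}\ \max_x\ \operatorname{dist}(\phi(x),W)^2,$$
where $W$ ranges over subspaces. By (1), $w_n\le\mathrm{OPT}_n$.

We study two models.

- **Query Model.** The learner builds a design one query at a time and aims to minimize $G$.
- **Weighted Model.** A finite multiset $\mathcal Z$ spans $\mathbb R^d$, with $d\ge2$. For a distribution $\pi$ on $\mathcal Z$, let $V(\pi)=\sum_z\pi(z)zz^\top$. The learner aims to minimize $\omega(\pi)=d^{-1}\max_z z^\top V(\pi)^{-1}z$. The optimal value is 1 [13].

### 3.2 Representative Applications

In preference learning, a query is a prompt with two responses, and $z$ is the difference of their features. Given a regularized offline information matrix $M_0$, take $\phi=M_0^{-1/2}z$ and $\sigma=1$. Then $G(S)=\max_z z^\top(M_0+\sum_i z_iz_i^\top)^{-1}z$, which determines the largest confidence width for a reward difference.

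In kernel approximation, take $\sigma=0$. Then $G(S)$ is the largest entrywise error of the Nyström approximation with landmarks $S$.

## 4 Algorithm for the Query Model

This section answers the first question. We recall the algorithm, give the upper and lower bounds, and then specialize them.

### 4.1 Algorithm: Uncertainty Sampling

> **Algorithm 1.** Start with the empty design $S_0$. For $t=0,1,\dots$:
> 1. Choose $x_{t+1}\in\arg\max_x\operatorname{Var}(x\mid S_t)$, breaking ties arbitrarily.
> 2. Query $x_{t+1}$ and append it to $S_t$ to obtain $S_{t+1}$.

Let $g_t=G(S_t)$, which is nonincreasing in $t$. Put $\rho=1+g_0/\sigma^2$, with $\rho=\infty$ if $\sigma=0$. Put $H_n=\min\{n,\ell_1(\rho)\}$, so that $H_n\le n$ always holds.

### 4.2 Theoretical Results for Algorithm 1

Fix $n\ge1$ and any $v>w_n+\sigma^2$. We absorb the noise into new orthonormal coordinates $e_1,e_2,\dots$ and normalize:
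$$z_t=v^{-1/2}\big(\phi(x_t),\ \sigma e_t\big),\qquad h_t=\frac{g_t+\sigma^2}{v}.$$
Lemma 1 provides a reference set for the analysis. Lemma 2 reduces $h_t$ to a constant, and Lemma 3 reduces it further towards 1.

**Definition 1 (Sweep).** Sweep $j\ge0$ consists of the times $jn,\dots,(j+1)n-1$. Its level is $u_j=\mathrm{GM}(4h_{jn},\dots,4h_{(j+1)n-1})$.

**Lemma 1 (Reference Set).** *For every $T\ge1$ there are $y_1,\dots,y_{2n}\in\{z_1,\dots,z_T\}$ such that, for all $t\in[T]$,*
$$\min_{a\in\mathbb R^{2n}}\Big\{\Big\|z_t-\sum_ia_iy_i\Big\|^2+\|a\|^2\Big\}\le5.$$

**Lemma 2 (One Sweep Takes a Logarithm).** *If $h_{(j+2)n-1}\ge1$, then*
$$u_{j+1}\le1200\min\{n,\ e\ln u_j\}.$$

The proof tracks the posterior covariance of the reference set. Each query divides its regularized determinant by a factor at least proportional to its mean eigenvalue. Since $i-1$ queries can remove at most $i-1$ eigenvalues, the $i$-th query of a sweep still sees the whole tail of the spectrum. The product of these tail sums cancels the determinant up to a logarithmic factor per dimension.

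**Lemma 3 (Decay of the Excess).** *For all integers $t\ge0$ and $s\ge1$,*
$$h_{t+(s-1)n}\le1+\frac{48+4h_t}{s}.$$

Together, these lemmas compare the algorithm with the best subspace.

**Theorem 1.** *For all integers $n,s\ge1$, $r\ge0$ and $N\ge(r+s+1)n-1$,*
$$g_N\le w_n+\frac{C\,\ell_r(H_n)}{s}\,(w_n+\sigma^2).$$
*In particular, for $\varepsilon\in(0,1]$, a budget of $n\log^*n+O(n/\varepsilon)$ gives $g_N\le w_n+\varepsilon(w_n+\sigma^2)$.*

To compare with the best design, we must also handle the case $\mathrm{OPT}_n\ll\sigma^2$. The next lemma shows that a smaller subspace is then sufficient.

**Lemma 4 (Effective Dimension).** *Let $\sigma>0$, let $S$ be a design of size $n$, and put $k=\lfloor2nG(S)/\sigma^2\rfloor$. Then $w_k\le2G(S)$.*

**Theorem 2.** *For every instance, every $n\ge1$ and every $r\ge0$,*
$$g_{(r+2)n-1}\le C\,\ell_r(H_n)\,\mathrm{OPT}_n\le C\,\ell_r(n)\,\mathrm{OPT}_n.$$

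**Theorem 3.** *For every $\sigma\ge0$, $n\ge1$ and $r\ge0$ there is a finite instance on which, under any tie-breaking,*
$$g_{(r+2)n-1}\ge c\,\ell_r(n)\,\mathrm{OPT}_n>0.$$

Fix any sufficiently large constant $L$. By Theorem 2, a budget of $n\log^*n+2n$ guarantees $g_N\le L\cdot\mathrm{OPT}_n$. Conversely, $\ell_r(n)>L/c$ whenever $r<\log^*n-\log^*(L/c)$. By Theorem 3, the smallest budget with this guarantee is therefore $n\log^*n\pm O(n)$.

The hard instance is a tower of nested partitions of $n$ coordinates, each supporting an orthogonal basis. The basis of the coarsest partition is a good design. Its vectors are spread over all coordinates, however, while the uncertainty is always concentrated on one block. The algorithm therefore exhausts every finer basis first.

**Remark 1 (Noiseless Case).** For pivoted Cholesky and reduced bases, Theorem 1 gives
$$g_{2n-1}\le Cn\,w_n,\qquad g_{3n-1}\le C\ell_1(n)\,w_n,\qquad g_{4n-1}\le C\ell_2(n)\,w_n,\ \dots$$
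All of these are sharp by Theorem 3, because $w_n\le\mathrm{OPT}_n$. No inequality $g_{Cn}\le Cw_n$ holds for all compact sets and all $n$.

**Remark 2 (Approximate Maximization).** Suppose each query only has variance at least $\eta g_t$, for a fixed $\eta\in(0,1]$. Then the right side of (3) below is divided by $\eta$, and Lemma 2 holds with $1200/\eta^2$. The case $s=1$ of Theorem 1 follows with a constant that depends on $\eta$.

### 4.3 Further Results and Comparisons under Positive Noise

If the signal-to-noise ratio is bounded, no extra budget is needed.

**Corollary 1.** *Let $\sigma>0$, $N\ge1$ and $\Psi_N=\min_{k\ge0}\{w_k+\sigma^2k/N\}$. Then*
$$\Psi_N/4\le\mathrm{OPT}_N\le g_N\le53\rho\,\Psi_N.$$

For a fixed kernel and fixed $\sigma>0$, uncertainty sampling thus has the optimal rate, with no logarithmic loss. For example, $w_k=O(k^{-\alpha})$ gives $g_N=O(N^{-\alpha/(\alpha+1)})$.

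**Corollary 2.** *If $\dim\mathcal H=d$ and $N\ge2d(\log^*d+2)$, then $g_N\le C\sigma^2d/N$.*

The elliptical potential bound [1] has an extra logarithm that grows with $N$ and with the feature norms. Corollary 2 removes it, and does not depend on the regularization or the offline data.

## 5 Algorithm for the Weighted Model

We now turn to the second question. The selection rule is the same, but earlier weights shrink at each step.

### 5.1 Algorithm: Frank–Wolfe

> **Algorithm 2.** Start from any $\pi_0$ with $V(\pi_0)\succ0$. For $t=0,1,\dots$, write $V_t=V(\pi_t)$ and $\omega_t=\omega(\pi_t)$, and:
> 1. Choose $z\in\arg\max_{z\in\mathcal Z}z^\top V_t^{-1}z$.
> 2. Set $\pi_{t+1}=(1-\tau_t)\pi_t+\tau_t\delta_z$, where $\tau_t=(\omega_t-1)/(d\omega_t-1)$.

The step size $\tau_t$ is the exact line search for $\det V_{t+1}$.

### 5.2 Theoretical Results for Algorithm 2

**Theorem 4.** *Let $d\ge2$, $r\ge0$ and $\varepsilon\in(0,1]$.*

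*(a) On every instance and from every start, $\min_{t<(r+2)d}\omega_t\le C\ell_r(d)$. Moreover, $\omega_t\le1+\varepsilon$ for some $t\le d\log^*d+Cd/\varepsilon$.*

*(b) There is an instance on which, from the uniform start, $\omega_t\ge c\,\ell_r(d)$ for all $t<(r+2)d$. Reaching $\omega_t\le2$ takes at least $d\log^*d-Cd$ iterations in the worst case, both from the uniform start and from the Kumar–Yıldırım start.*

Part (a) does not depend on the number of points or on the quality of $\pi_0$. Part (b) shows that the special initialization changes the worst-case cost of a 2-approximation by only $O(d)$.

## 6 Conclusion

We determined how many queries uncertainty sampling needs to compete with the best design of size $n$. Each additional $n$ queries take a logarithm of the worst-case ratio, and a constant ratio requires $n\log^*n\pm O(n)$ queries. The same law governs the Frank–Wolfe method for optimal design.

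The absolute constants have not been optimized. It remains to find the exact order of the ratio at budgets between those of Theorem 2, and to decide whether away steps remove the $\log^*d$ factor.

## Appendix

## A Detailed Proofs

The technical Lemmas 6–9 are in Appendix B. Let $P_t$ be the orthogonal projection onto $\operatorname{span}(z_1,\dots,z_t)^\perp$. Sections A.1–A.3 use two facts.

**(F1)** We have $\|P_tz_k\|^2\le h_t$ for all $k$, with equality for $k=t+1$.

Indeed, the left side is zero for $k\le t$. For $k>t$ it equals $(\operatorname{Var}(x_k\mid S_t)+\sigma^2)/v$ by (1).

**(F2)** If $K$ is the Gram matrix of $m$ vectors $P_tz_{k_1},\dots,P_tz_{k_m}$, with repetitions allowed, then $\sum_{i>n}\mu_i(K)\le m$.

Indeed, since $v>w_n+\sigma^2$, all the $z_k$ lie within distance 1 of a subspace $W$ of dimension at most $n$. Hence all the $P_tz_k$ lie within distance 1 of $P_tW$. The Gram matrix of their components orthogonal to $P_tW$ has trace at most $m$, and it differs from $K$ by a matrix of rank at most $n$. Apply Lemma 6.

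### A.1 Proof of Lemma 1

We use the classical maximum-volume exchange argument; compare [3, 20]. Choose $(y_1,\dots,y_{2n})\in\{z_1,\dots,z_T\}^{2n}$ to maximize $\det(I+\operatorname{Gram}(y_1,\dots,y_{2n}))$. Fix $t\in[T]$ and let $X=I+\operatorname{Gram}(y_1,\dots,y_{2n},z_t)$.

Each diagonal entry of $X^{-1}$ is a principal minor of order $2n$ divided by $\det X$. By maximality, the last diagonal entry is the largest.

By (F2), the $n+1$ smallest eigenvalues of $X$ sum to at most $(n+1)+(2n+1)$. The Cauchy–Schwarz inequality then gives
$$(X^{-1})_{2n+1,2n+1}\ge\frac{\operatorname{tr}X^{-1}}{2n+1}\ge\frac{(n+1)^2}{(3n+2)(2n+1)}\ge\frac16.$$
By the Schur complement formula, the reciprocal of this entry is one plus the minimum in the lemma. ∎

### A.2 Proof of Lemma 2

Apply Lemma 1 with $T=(j+2)n$, and let $Y$ be the linear map with columns $y_1,\dots,y_{2n}$. Define
$$R_t=Y^*P_tY,\qquad E_t=\det(I+R_t)^{1/n}\ge1.$$
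By hypothesis and monotonicity, $h_t\ge1$ for all $t<T$.

*Step 1: each query reduces the determinant.* Let $t<T$. The vector $q=P_tz_{t+1}/\sqrt{h_t}$ has norm 1, and $P_{t+1}=P_t-qq^*$. Thus $R_{t+1}=R_t-bb^\top$ with $b=Y^*q$. The matrix determinant lemma gives
$$\frac{\det(I+R_{t+1})}{\det(I+R_t)}=1-b^\top(I+R_t)^{-1}b=\min_a\big\{\|q-P_tYa\|^2+\|a\|^2\big\}\le\frac5{h_t}.\tag{3}$$
For the inequality, divide the coefficients that Lemma 1 provides for $z_{t+1}$ by $\sqrt{h_t}$, and use $\|P_t\|\le1$. Multiplying (3) over sweep $j$, and then over sweep $j+1$, gives
$$E_{(j+1)n}\le\frac{20E_{jn}}{u_j},\qquad 1\le E_{(j+2)n}\le\frac{20E_{(j+1)n}}{u_{j+1}}.\tag{4}$$

*Step 2: the variances dominate the tails of the spectrum.* Put $t=jn$. For $i\in[n]$, define
$$\lambda_i=1+\mu_i(R_t),\qquad a_i=1+\frac1n\sum_{k=i}^n\lambda_k.$$
The matrix $R_t-R_{t+i-1}$ has rank at most $i-1$. By Lemma 6 and (F1),
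$$\sum_{k\ge i}\mu_k(R_t)\le\operatorname{tr}R_{t+i-1}\le2n\,h_{t+i-1}.$$
Therefore $a_i\le2+2h_{t+i-1}\le4h_{t+i-1}$, and so $\mathrm{GM}(a)\le u_j$.

*Step 3: conclusion.* By (F2), the $n$ smallest eigenvalues of $I+R_t$ have arithmetic mean at most 3. Hence their geometric mean is at most 3. By Lemma 7 and Step 2,
$$E_{jn}\le3\,\mathrm{GM}(\lambda)\le3u_j\min\{n,e\ln u_j\}.$$
Substituting into (4) gives $u_{j+1}\le400E_{jn}/u_j\le1200\min\{n,e\ln u_j\}$. ∎

### A.3 Proof of Lemma 3

Write $\epsilon_t=\max\{h_t-1,0\}$. Let $m\ge2n$, and let $K$ be the Gram matrix of $P_tz_{t+1},\dots,P_tz_{t+m}$. Gram–Schmidt orthogonalization, (F1) and (F2) give
$$\det K=\prod_{i=0}^{m-1}h_{t+i}\ge h_{t+m}^m,\qquad \operatorname{tr}K\le mh_t,\qquad\sum_{i>n}\mu_i(K)\le m.$$
Divide the $n$ largest eigenvalues by 16 and apply the AM–GM inequality:
$$16^{-n/m}h_{t+m}\le\frac1m\Big(\frac{\operatorname{tr}K}{16}+\frac{15}{16}\sum_{i>n}\mu_i(K)\Big)\le1+\frac{\epsilon_t}{16}.$$
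By convexity, $16^y\le1+6y\le4$ for $y\in[0,1/2]$. Hence
$$\epsilon_{t+m}\le\frac{6n}{m}+\frac{\epsilon_t}4.$$

Apply this successively with $m=2n,4n,\dots,2^pn$. By induction on $p\ge0$,
$$\epsilon_{t+(2^{p+1}-2)n}\le2^{-p}(12+\epsilon_t).$$
Take the largest $p$ with $2^{p+1}-2\le s-1$. Then $2^{-p}<4/s$, and monotonicity of $h$ completes the proof. ∎

### A.4 Proof of Theorem 1

Put $t=(r+2)n-1$. We claim that $h_t\le10^4\ell_r(H_n)$. This is clear if $h_t<1$.

Otherwise, Lemma 2 applies for $j=0,\dots,r$. Since $v>\sigma^2$, we have $u_0\le4h_0\le4\rho$. Thus
$$u_1\le1200\min\{n,e\ln(4\rho)\}\le4\cdot10^4H_n.$$
Lemma 8 gives $4h_t\le u_{r+1}\le4\cdot10^4\ell_r(H_n)$, which proves the claim.

Since $N\ge t+(s-1)n$, Lemma 3 yields
$$g_N+\sigma^2\le v\Big(1+\frac{48+4\cdot10^4\ell_r(H_n)}{s}\Big).$$
Let $v$ decrease to $w_n+\sigma^2$. For the last statement of the theorem, take $r=\log^*n$ and $s=\lceil C/\varepsilon\rceil$. ∎

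### A.5 Proof of Lemma 4

Let $W$ be spanned by the eigenvectors of $F_S$ with eigenvalue at least 1. By (2),
$$\frac{\dim W}2\le\operatorname{tr}\big(F_S(I+F_S)^{-1}\big)=\sigma^{-2}\sum_{x\in S}\operatorname{Var}(x\mid S)\le\frac{nG(S)}{\sigma^2}.$$
Hence $\dim W\le k$. On $W^\perp$ we have $(I+F_S)^{-1}\succeq I/2$. Therefore $\operatorname{dist}(\phi(x),W)^2\le2\operatorname{Var}(x\mid S)\le 2G(S)$ for all $x$. ∎

### A.6 Proof of Theorem 2

Let $N=(r+2)n-1$. Fix any design $S$ of size $n$ and write $G=G(S)$. Let $C$ be the constant of Theorem 1.

If $\sigma^2\le2G$, apply Theorem 1 with $s=1$ and $w_n\le G$. This gives $g_N\le(1+3C\ell_r(H_n))G$.

If $\sigma^2>2G$, Lemma 4 gives $w_k\le2G$ for $k=\lfloor2nG/\sigma^2\rfloor<n$. If $k=0$, then $g_N\le g_0=w_0\le2G$. Otherwise put
$$s=\lfloor n/k\rfloor\ge\frac n{2k}\ge\frac{\sigma^2}{4G}.$$
Since $(r+s+1)k\le(r+2)n$, Theorem 1 applies with dimension $k$:
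$$g_N\le2G+C\ell_r(H_k)\,\frac{4G}{\sigma^2}\cdot2\sigma^2\le\big(2+8C\ell_r(H_n)\big)G.$$
Take the infimum over $S$. ∎

### A.7 The Hard Instance

One construction serves both models. Fix $d$ and $r$, and set
$$A=2^{11},\qquad J=r+2,\qquad Q=\lfloor\ell_r(d)/50\rfloor.$$
Assume in this section that $Q\ge A^2$.

**Partitions.** We define partitions $\mathcal P_J,\dots,\mathcal P_1$ of $[d]$, from coarse to fine. The blocks of $\mathcal P_j$ are $B_{j,1},\dots,B_{j,q_j}$, in any order. Start with $\mathcal P_J=\{[d]\}$, and give each block a number:
$$c_{J,1}=Q,\qquad c_{j,i}=A^{2q_j-i}\quad(j<J).$$
For $j\ge2$, form $\mathcal P_{j-1}$ by splitting each $B_{j,i}$ into $c_{j,i}$ nonempty parts whose sizes differ by at most one. Thus $q_{j-1}=\sum_ic_{j,i}$, and $q_j\ge Q$ for $j<J$. It follows that
$$c_{j,i}=Ac_{j,i+1}\quad(i<q_j),\qquad c_{j,i}\ge\max\{A^2q_j,\ Q\}.\tag{5}$$

We check that these splits are possible. Forming $\mathcal P_{j-1}$ divides the smallest block size by at most $2q_{j-1}$. It therefore suffices that $d\ge\prod_{j<J}2q_j$. For $r=0$, this product is $2Q\le d$.

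Let $r\ge1$. For $2\le j<J$ we have $A^{q_j}\le q_{j-1}\le2^{22q_j}$. The lower bound gives $2q_{j-1}\ge(2q_j)^2$, so the product is at most $4q_1^2$. For the upper bound, start from $\ell_{J-2}(d)\ge50q_{J-1}$. Whenever $\ell_{j-1}(d)\ge50q_j$ with $2\le j<J$, we get
$$\ell_{j-2}(d)=2^{\ell_{j-1}(d)}\ge2^{50q_j}\ge50q_{j-1}^2.$$
Downward induction gives $d\ge50q_1^2$, as required.

**Vectors.** For $j\ge1$, let $s_j(k)$ be the size of the block of $\mathcal P_j$ that contains coordinate $k$. For $k\in B_{1,i}$, put $s_0(k)=|B_{1,i}|/c_{1,i}$. Then, for all $j\ge1$ and $k\in B_{j,i}$,
$$\frac{|B_{j,i}|}{2c_{j,i}}\le s_{j-1}(k)\le\frac{2|B_{j,i}|}{c_{j,i}}.\tag{6}$$
Let $\theta_j=A^{-j}$ and $\Lambda_j=\theta_j\operatorname{diag}(s_j(1),\dots,s_j(d))$. By (5) and (6),
$$\Lambda_{j-1}\preceq(2/A)\Lambda_j\preceq\Lambda_j/2.\tag{7}$$

The Hartley matrix of order $b$ has entries $\cos(2\pi kl/b)+\sin(2\pi kl/b)$. Its rows are orthogonal, have squared norm $b$, and have squared entries at most 2. Take the Hartley matrix of order $|B_{j,i}|$, place its rows on the coordinates $B_{j,i}$, and multiply them by $\sqrt{\theta_j}$. Call the resulting group of vectors $\mathcal Z_{j,i}$.

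Let $\mathcal Z_j=\bigcup_i\mathcal Z_{j,i}$, and let $\mathcal Z_0$ consist of the columns of $\Lambda_0^{1/2}$. Each $\mathcal Z_j$ consists of $d$ orthogonal vectors with $\sum_{z\in\mathcal Z_j}zz^\top=\Lambda_j$. The instance is $\mathcal Z=\bigcup_{j=0}^J\mathcal Z_j$.

**Lemma 5.** *Let $\Lambda_0/2\preceq M_0\preceq2\Lambda_0$. At each time $t$, let $z\in\mathcal Z$ maximize the score $z^\top M_t^{-1}z$, and set $M_{t+1}=\alpha_tM_t+\beta_tzz^\top$. Suppose that $\alpha_t\in[1-1/d,1]$ and $\beta_t\in[1/2,1]$ whenever the maximum score is at least 2. Then the maximum score is at least $Q/(4A)$ for all $t<Jd$.*

**Proof.** Order the groups $\mathcal Z_{j,i}$, $j\ge1$, lexicographically. We show by induction on $t$ that the process exhausts them in this order, and that it chooses each vector once, with score at least $Q/(4A)\ge2$.

Suppose this holds before time $t$. Let $\mathcal Z_{j,i}$ be the first unfinished group, and write $B=B_{j,i}$ and $\kappa=c_{j,i}$. Let $U$ be the sum of $zz^\top$ over the vectors of $\mathcal Z_j$ chosen so far.

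Every chosen vector has coefficient at most 1 in $M_t$. Those chosen in the last $2d$ steps have coefficient at least $\frac12(1-1/d)^{2d}\ge\frac1{32}$. For $j\ge2$, these include all of $\mathcal Z_{j-1}$. For $j=1$, the matrix $M_0$ has coefficient at least $1/4$. Using (7) to sum the earlier levels, we obtain
$$\tfrac1{32}(\Lambda_{j-1}+U)\preceq M_t\preceq2\Lambda_{j-1}+U.\tag{8}$$

Let $z\in\mathcal Z_{j,i}$ be unchosen. Then $Uz=0$ and $\|z\|^2=\theta_j|B|$. By Cauchy–Schwarz, (6) and (8),
$$z^\top M_t^{-1}z\ge\frac{\|z\|^4}{z^\top M_tz}\ge\frac{\theta_j|B|}{4\theta_{j-1}|B|/\kappa}=\frac{\kappa}{4A}.\tag{9}$$

Every other vector $z$ falls into one of three cases.

1. *It belongs to a level below $j$, or has already been chosen.* Then $zz^\top\preceq\Lambda_{j-1}+U$. By (8) and (5), its score is at most $32\le32\kappa/A^2$.

2. *It belongs to $\mathcal Z_{j,i'}$ with $i'>i$.* By (8) and (6), its score is at most $32z^\top\Lambda_{j-1}^{-1}z\le64c_{j,i'}/A\le64\kappa/A^2$.

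3. *It belongs to a level above $j$.* Let $D$ be the diagonal matrix that equals $\Lambda_j$ on the finished blocks $B_{j,1},\dots,B_{j,i-1}$ and equals $\Lambda_{j-1}$ elsewhere. By (8), $M_t\succeq D/32$. By (5) and (6),
$$\operatorname{tr}D^{-1}\le\frac{q_j}{\theta_j}+\sum_{i'\ge i}\frac{2c_{j,i'}}{\theta_{j-1}}\le\frac{q_j}{\theta_j}+\frac{4\kappa}{\theta_{j-1}}.$$
The squared entries of $z$ are at most $2\theta_{j+1}$. Its score is therefore at most
$$64\theta_{j+1}\operatorname{tr}D^{-1}\le\frac{64q_j}A+\frac{256\kappa}{A^2}\le\frac{320\kappa}{A^2}.$$

Since $A>1280$, all three bounds are strictly smaller than $\kappa/(4A)$. By (9), the next choice is an unchosen vector of $\mathcal Z_{j,i}$, and its score is at least $Q/(4A)$. The groups contain $Jd$ vectors in total. ∎

### A.8 Proof of Theorem 3

Put $N=(r+2)n-1$. If $\ell_r(n)<50A^2$, take $N+1$ orthonormal features. Then $g_N=\mathrm{OPT}_n=1$, which suffices for a small absolute constant $c$.

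Otherwise use the hard instance with $d=n$, and note that $Q\ge\ell_r(n)/100$. Let $\sigma>0$ and take the features $\sigma\Lambda_0^{-1/2}z$ for $z\in\mathcal Z$. By (2), Algorithm 1 is the process of Lemma 5 with $M_0=\Lambda_0$ and $\alpha_t=\beta_t=1$. Variances are $\sigma^2$ times scores, so
$$g_N\ge\frac{\sigma^2\ell_r(n)}{400A}.$$
The design $\mathcal Z_J$ has size $n$, and $zz^\top\preceq\Lambda_J$ for every $z\in\mathcal Z$ by (7). Hence $0<\mathrm{OPT}_n\le\sigma^2$.

For $\sigma=0$, start from the instance with noise variance 1. Replace each feature by $N+1$ copies, and add to each copy its own new orthonormal coordinate. In the noiseless problem, a used copy has variance zero. By (1), an unused copy has variance one plus the corresponding noisy variance. Up to time $N$, every feature has an unused copy, so the noiseless run reproduces a noisy run. Thus $g_N\ge\ell_r(n)/(400A)$, while $1\le\mathrm{OPT}_n\le2$. ∎

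### A.9 Proofs of Corollaries 1 and 2

For any design $S$ of size $N$, the integer $k$ of Lemma 4 satisfies $w_k+\sigma^2k/N\le4G(S)$. Hence $\Psi_N\le4\,\mathrm{OPT}_N$.

For the upper bound, first let $1\le k\le N$. Apply Lemma 3 with dimension $k$, $t=0$ and $s=\lfloor N/k\rfloor+1$. Using $h_0\le\rho$ and letting $v$ decrease to $w_k+\sigma^2$, we get
$$g_N\le w_k+(48+4\rho)\frac kN(w_k+\sigma^2)\le53\rho\Big(w_k+\frac{\sigma^2k}N\Big).$$
For $k=0$, use $g_N\le w_0$. For $k>N$, use $g_N\le\rho\sigma^2$. This proves Corollary 1.

For Corollary 2, apply Theorem 1 with $n=d$, $w_d=0$, $r=\log^*d$ and $s=\lfloor N/d\rfloor-r-1\ge N/(2d)$. ∎

### A.10 Proof of Theorem 4

*Part (a).* A step of size $\tau$ multiplies the determinant by
$$(1-\tau)^{d-1}(1-\tau+\tau d\omega_t),$$
and $\tau_t$ maximizes this expression. Taking $\tau=1/d$ shows that every iteration multiplies the determinant by at least $\omega_t/e$. Taking $\tau=1/(2d)$ shows that the factor is at least $\frac74e^{-1/2}>1.06$ when $\omega_t\ge2$.

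Let $V_*=V(\pi_*)$ maximize the determinant, and define
$$E_t=\Big(\frac{\det V_*}{\det V_t}\Big)^{1/d}\ge1,\qquad u_j=\mathrm{GM}(2\omega_{jd},\dots,2\omega_{(j+1)d-1}).$$
Then, for every $j$,
$$1\le E_{(j+1)d}\le\frac{2e\,E_{jd}}{u_j}.\tag{10}$$

Put $t=jd$ and $\lambda_i=\mu_i(V_*^{1/2}V_t^{-1}V_*^{1/2})$, so that $E_t=\mathrm{GM}(\lambda)$. For $i\in[d]$ we have $V_{t+i-1}\preceq V_t+U$ for some $U\succeq0$ of rank at most $i-1$. The matrix $V_t^{-1}-(V_t+U)^{-1}$ also has rank at most $i-1$. By Lemma 6,
$$\sum_{k\ge i}\lambda_k\le\operatorname{tr}\big(V_*(V_t+U)^{-1}\big)\le\sum_z\pi_*(z)\,z^\top V_{t+i-1}^{-1}z\le d\,\omega_{t+i-1}.$$
Since $\omega\ge1$, the numbers $a_i=1+d^{-1}\sum_{k\ge i}\lambda_k$ satisfy $\mathrm{GM}(a)\le u_j$. Lemma 7 and (10) now give
$$E_{(j+1)d}\le2e\min\{d,e\ln u_j\},\qquad u_{j+1}\le4e^2\min\{d,e\ln u_j\}.\tag{11}$$
By Lemma 8, $u_{r+1}\le4\cdot10^4\ell_r(d)$. This proves the first statement.

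For $r=\log^*d$, (11) gives $E_{(r+2)d}\le2e^2\ln(4\cdot10^4)<160$. From then on, the determinant can grow by a total factor of at most $160^d$. Hence $\omega_t\le2$ within $O(d)$ further iterations, and Lemma 9 completes the proof.

*Part (b).* If $\ell_r(d)<50A^2$, the first statement follows from $\omega_t\ge1$. Otherwise use the hard instance, and put $M_t=dV_t$. The maximum score is then $\omega_t$, and
$$\alpha_t=1-\tau_t\in[1-1/d,1],\qquad\beta_t=\frac{d\omega_t-d}{d\omega_t-1}\in[1/2,1]\quad\text{when }\omega_t\ge2.$$
Repeat each vector of $\mathcal Z_0$ equally often. As the number of copies grows, the matrix $M_0$ of the uniform start tends to $\Lambda_0$. With enough copies, Lemma 5 applies and gives $\omega_t\ge\ell_r(d)/(400A)>2$ for all $t<(r+2)d$.

For the iteration count, take $r=\log^*d-\log^*(50A^2)-1$. If this is negative, the claimed bound is trivial for a suitable $C$.

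The Kumar–Yıldırım start, in its centered form [23], repeats the following step $d$ times. It takes an arbitrary direction orthogonal to the vectors selected so far, and selects a vector with the largest absolute inner product with that direction. It then returns the uniform design on the selected vectors.

Use the vectors of $\mathcal Z_1$ as the directions. A vector $z\in\mathcal Z_{1,i}$ has squared norm $\theta_1|B_{1,i}|$ and is orthogonal to the rest of $\mathcal Z_1$. The restriction to $B_{1,i}$ of any vector outside $\mathcal Z_1$ has squared norm at most $(2/A)\theta_1|B_{1,i}|$. Hence the direction $z$ selects $z$ itself, and $M_0=\Lambda_1$. The induction of Lemma 5 then applies from level $j=2$, which loses only $d$ iterations. ∎

## B Technical Lemmas

**Lemma 6 (Interlacing).** *If $X,X'\succeq0$ and $\operatorname{rank}(X-X')\le k$, then $\operatorname{tr}X'\ge\sum_{i>k}\mu_i(X)$.*

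**Proof.** The two quadratic forms agree on a subspace of codimension at most $k$. The Courant–Fischer theorem gives $\mu_i(X')\ge\mu_{i+k}(X)$. Sum over $i$. ∎

**Lemma 7 (Products of Tail Sums).** *Let $\lambda_1,\dots,\lambda_n>0$ and $a_i=1+n^{-1}\sum_{k=i}^n\lambda_k$. Then*
$$\mathrm{GM}(\lambda)\le\mathrm{GM}(a)\,\min\{n,\ e\ln\mathrm{GM}(a)\}.$$

**Proof.** Put $a_{n+1}=1$ and $p_i=1-a_{i+1}/a_i\in(0,1)$. Then $\lambda_i=na_ip_i$, so $\mathrm{GM}(\lambda)=\mathrm{GM}(a)\cdot n\,\mathrm{GM}(p)$. The first bound follows from $p_i\le1$.

For the second bound, weight $p_i$ by $i$, as in the standard proof of Carleman's inequality. Use $n!\ge(n/e)^n$, the AM–GM inequality, $p_i\le\ln(a_i/a_{i+1})$ and summation by parts:
$$n\,\mathrm{GM}(p)\le e\Big(\prod_{i=1}^n ip_i\Big)^{1/n}\le\frac en\sum_{i=1}^ni\ln\frac{a_i}{a_{i+1}}=\frac en\sum_{i=1}^n\ln a_i.\qquad∎$$

**Lemma 8 (Iterated Logarithms).** *Let $H\ge1$ and $K=4\cdot10^4$. Suppose that $u_1,\dots,u_{r+1}\ge1$ satisfy $u_1\le KH$ and $u_{j+1}\le1200e\ln u_j$. Then $u_{r+1}\le K\ell_r(H)$.*

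**Proof.** If $u_j\le K\ell_{j-1}(H)$, then
$$u_{j+1}\le1200e\big(\ln K+\ell_j(H)\big)\le1200e(\ln K+1)\,\ell_j(H)\le K\ell_j(H).\qquad∎$$

**Lemma 9 (Final Phase of Frank–Wolfe).** *From any design with $\omega\le2$, Algorithm 2 reaches a design with $\omega\le1+\varepsilon$ within $O(d/\varepsilon)$ iterations, with an absolute implied constant.*

**Proof.** This is due to Khachiyan [12]; see also [23, Chapter 3]. ∎
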